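# Differential Privacy of Dirichlet Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The known privacy guarantees for a draw from a Dirichlet posterior depend on the smallest prior weight. They require a total prior mass proportional to the number of categories, and they fail for a Dirichlet process with a nonatomic base measure. Many applications, however, use only $k$ linear functionals of the draw, known as Dirichlet means. We determine the inherent privacy of these functionals for every prior and every sample space. It is governed by the diameter $\mu$ of the feature set in the covariance norm of the prior. In the high-privacy regime, the optimal $\varepsilon$ is $\mu\sqrt{2\log(\mu/\delta)}$ to leading order, with explicit error terms that do not depend on any dimension. On finite sample spaces we obtain Rényi privacy with the Gaussian constant, under a condition that involves the smallest prior weight only through its logarithm. Consequently, the least prior mass that makes the release private is proportional to $k$, whatever the number of categories. The proofs rest on a dimension-free bound for the score of a vector of gamma integrals.

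## 1 Introduction

A Bayesian analyst reports uncertainty by sampling from a posterior distribution. The randomness of the sample also hides the individual records, so posterior sampling can be differentially private without added noise.

For categorical data the usual posterior is a Dirichlet distribution. [Pon21] showed that one draw from it has Rényi privacy loss about $\lambda/\alpha_m$ at order $\lambda$, where $\alpha_m$ is the smallest prior weight. Every category must therefore carry substantial weight. If a record has $p$ binary attributes, the prior must be worth at least of order $2^p$ records. For a Dirichlet process with a nonatomic base measure there is no privacy at all, because the draw has an atom at every record.

The whole draw is seldom needed. A statistician reports marginals, moments or least-squares coefficients, all computed from finitely many averages. A reinforcement learner uses a sampled transition vector only to average a value function. This raises a question: *how private are the averages of a Dirichlet draw when the draw itself is not private?*

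The difficulty is that the individual Dirichlet weights may offer no useful protection. A gamma variable of small shape has infinite Fisher information for location. We show that the weights nevertheless protect the records collectively, as well as Gaussian noise with the same covariance would.

### 1.1 Overview of our results

**§3 Privacy.** Theorem 2 is our main result. It gives matching upper and lower bounds on the approximate differential privacy of any finite family of Dirichlet means. Theorem 4 is a Rényi guarantee on finite sample spaces.

**§4 Utility.** We find the least prior mass that makes $k$ means private. As $\varepsilon\to0$ and $\delta/\varepsilon\to0$, it lies between $4+o(1)$ and $8+o(1)$ times $k\log(\varepsilon/\delta)/\varepsilon^2$. The exact constant is the value of an experimental design problem.

**§5 Bayesian reinforcement learning.** If only the sampled value functions are released, prior weight on two states gives the guarantee that previously required prior weight on every state.

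### 1.2 Notations

Records lie in a standard Borel space $\mathcal X$, and $\mathbf e_x$ is the unit mass at $x$. There are $N$ records. The prior is a finite measure $\nu$ with mass $\alpha_0$. For finite $\mathcal X$ we put $\alpha_m=\min_x\nu(\{x\})$.

We write $|\cdot|$ for the Euclidean norm and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. The variables $T,T'$ are standard exponentials, independent of each other and of everything else. The variable $Z$ is standard normal, and $g_q=\|Z\|_q$. For even $q$, the AM–GM inequality and Stirling's formula give

$$g_q\le\sqrt{q/2},\qquad g_q^q=(q-1)!!\le\sqrt2\,(q/e)^{q/2}.\tag{1}$$

## 2 Background and related work

### 2.1 Privacy models

Two datasets are neighboring if one is obtained from the other by replacing a record. For probability measures $P,Q$, $\varepsilon\ge0$ and $\lambda>1$, let

$$H_\varepsilon(P\|Q)=\sup_{0\le f\le1}\Big(\int f\,dP-e^\varepsilon\int f\,dQ\Big),\qquad D_\lambda(P\|Q)=\frac1{\lambda-1}\log\int\Big(\frac{dP}{dQ}\Big)^\lambda dQ,$$

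with $D_\lambda=\infty$ if $P\not\ll Q$.

**Definition 2.1** ([DKM+06, Mir17]). A mechanism is $(\varepsilon,\delta)$-differentially private, or $(\varepsilon,\delta)$-DP, if its output laws on neighboring datasets always satisfy $H_\varepsilon\le\delta$. It is $(\lambda,\varepsilon)$-Rényi differentially private, or $(\lambda,\varepsilon)$-RDP, if they always satisfy $D_\lambda\le\varepsilon$.

Neither divergence increases under post-processing, and RDP guarantees of the same order add under adaptive composition [Mir17]. We also need a standard conversion; compare [BBG18].

**Lemma 1.** *If $P$ and $Q$ are mutually absolutely continuous, then*

$$e^{(\lambda-1)D_\lambda(P\|Q)}=1+\lambda(\lambda-1)\int_0^\infty\Big(e^{(\lambda-1)\varepsilon}H_\varepsilon(P\|Q)+e^{-\lambda\varepsilon}H_\varepsilon(Q\|P)\Big)d\varepsilon.$$

This is Taylor's formula with integral remainder for $R^\lambda$ at $R=1$, where $R=dP/dQ$, integrated against $Q$.

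### 2.2 Dirichlet and gamma processes

Let $u$ be a finite nonzero measure. The *gamma process* with base $u$ is $G=\sum_jt_j\mathbf e_{x_j}$, where $(x_j,t_j)$ is a Poisson process with intensity $u(dx)\,t^{-1}e^{-t}dt$. Base measures add when independent gamma processes are added, and the process with base $\mathbf e_x$ is $T\mathbf e_x$.

The normalization $Y=G/G(\mathcal X)$ is the *Dirichlet process* $\mathrm{Dir}(u)$ [Fer73]. It is independent of $G(\mathcal X)\sim\mathrm{Gamma}(u(\mathcal X))$. For finite $\mathcal X$ it is the usual Dirichlet distribution.

The Campbell and Mecke formulas [LP17] give

$$\log\mathbb E\,e^{\int h\,dG}=-\int\log(1-h)\,du\qquad(\sup|h|<1),\tag{2}$$

$$\mathbb E\int\Phi(x,G)\,G(dx)=\int\mathbb E\,\Phi(x,G+T\mathbf e_x)\,u(dx)\qquad(\Phi\text{ bounded}).\tag{3}$$

### 2.3 Dirichlet mean sampling

Fix a measurable feature map $\phi:\mathcal X\to\mathbb R^k$ with compact range. Given records $x_1,\dots,x_N$, *Dirichlet mean sampling* releases

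$$\int\phi\,dY,\qquad Y\sim\mathrm{Dir}\Big(\nu+\sum_{i=1}^N\mathbf e_{x_i}\Big).\tag{4}$$

This is an exact posterior sample of the population mean of $\phi$. Indicator features recover the mechanism of [Pon21]. The case $\nu=0$ is the Bayesian bootstrap [Rub81], and general $\nu$ appears in the posterior bootstrap [FLH19].

### 2.4 Scores

An integrable random vector $\xi$ is a *weight* for a random vector $S$ if

$$\mathbb E\,\nabla f(S)=\mathbb E[\xi f(S)]$$

for every bounded $C^1$ function $f$ with bounded gradient. Every weight has mean zero. All weights for $S$ have the same conditional expectation $\rho=\mathbb E[\xi\mid S]$, which we call the *score*. If $S$ has a smooth positive density $p$, then $\rho=-\nabla\log p(S)$.

### 2.5 Related work

The privacy of posterior sampling was studied in [WFS15, GSC17], and that of Dirichlet draws in [GWH+21, Pon21]. For histograms, Theorem 2 of [Pon21] gives

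$$\big(\lambda,\ \lambda\psi'(\alpha_m+1-\lambda)\big)\text{-RDP}\qquad(1<\lambda<\alpha_m+1),\tag{5}$$

where $\psi'=(\log\Gamma)''$. Recently, [ZL26] gave exact expressions for Rényi divergences between neighboring posteriors, including Dirichlet posteriors. These results concern the whole parameter. They apply to (4) only by post-processing, which retains the dependence on $\alpha_m$.

[MKA+08] and [MBFL26] release synthetic records from a posterior predictive distribution. [SR26] observe that the Bayesian bootstrap alone is not private, and privatize a blocked version by adding Gaussian noise. To our knowledge, the inherent privacy of (4) has not been characterized before.

Related geometry is familiar for Gaussian noise. See [BBDS12] for noise with data-dependent covariance, [Wan19] for leverage scores, and [NTZ13] for enclosing ellipsoids. The distribution theory of Dirichlet means goes back to [CR90], and [TBC+22, BMN+23] prove Gaussian-type estimates for a single mean. Estimates for single means do not control an adversary who sees all $k$ of them.

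Our proof borrows several ideas. Lemma 4 is a probabilistic form of the derivative formula for simplex splines [Mic80]. Obtaining scores by conditioning goes back to [Sta59], and integration by parts in the jump sizes to [Bis83]. The use of independent batches to shrink a residual follows the golfing scheme of [Gro11].

## 3 Main privacy results

### 3.1 Problem formulation

After discarding redundant features, we assume that $1,\phi_1,\dots,\phi_k$ are linearly independent, with $k\ge1$. Let $\mathcal F$ be their span. For a finite measure $u$, define

$$\mu(u)=\sup_{f\in\mathcal F\text{ nonconstant}}\frac{\sup f-\inf f}{\min_c\|f-c\|_{L^2(u)}}\in(0,\infty].\tag{6}$$

Let $\bar\phi$ be the mean of $\phi$ under $u/u(\mathcal X)$, and let $C_u=\int(\phi-\bar\phi)(\phi-\bar\phi)^\top du$. Then $\mu(u)$ is finite exactly when $C_u$ is invertible, and in that case

$$\mu(u)=\sup_{x,x'}\big|C_u^{-1/2}(\phi(x)-\phi(x'))\big|.$$

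For a histogram with prior weights $\alpha_i$, we have $\mu^2=\max_{i\ne j}(1/\alpha_i+1/\alpha_j)$.

**Lemma 2.** *Suppose that $\mu=\mu(u)<\infty$, and let $b:\mathcal X\to\mathbb R^{k+1}$ list an $L^2(u)$-orthonormal basis of $\mathcal F$. Then*

$$\int bb^\top du=I,\qquad\sup_{x,x'}|b(x)-b(x')|=\mu,\qquad\sup_x|b(x)|\le\mu.$$

*Proof.* The first two claims follow from the definitions. For the third, we must show that $\sup|f|\le\mu\|f\|_{L^2(u)}$ on $\mathcal F$. By continuity and scaling, assume that $f$ is nonconstant and $\sup|f|=\sup f=1$. Let $m=\inf f$. If $m\le0$, apply (6) to $f$. If $m>0$, apply it to $(f-m)/(1-m)$, which has oscillation one and lies between $0$ and $f$. ∎

Let $M_u$ be the law of $\int\phi\,dY$ for $Y\sim\mathrm{Dir}(u)$. Put

$$\delta_u(\varepsilon)=\sup_{x,x'}H_\varepsilon(M_{u+\mathbf e_x}\|M_{u+\mathbf e_{x'}}),\qquad\varepsilon_u(\delta)=\inf\{\varepsilon\ge0:\delta_u(\varepsilon)\le\delta\}.$$

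Here $u$ represents the prior together with the $N-1$ records shared by two neighboring datasets.

**Lemma 3.** *Let $b$ list any basis of $\mathcal F$, and let $S=\int b\,dG$, where $G$ has base $u$. The divergences $H_\varepsilon$ and $D_\lambda$ between $M_{u+\mathbf e_x}$ and $M_{u+\mathbf e_{x'}}$ equal those between the laws of $S+Tb(x)$ and $S+T'b(x')$. They do not increase when a measure is added to $u$.*

*Proof.* The vector $S+Tb(x)$ encodes the Dirichlet mean together with the total gamma mass. That mass is independent of the mean, and its law does not depend on $x$. This proves the first claim. Enlarging $u$ adds an independent vector to $S$, which is post-processing. ∎

Thus (4) is $(\varepsilon,\delta)$-DP for all sample sizes if and only if $\delta_\nu(\varepsilon)\le\delta$.

### 3.2 A small diameter does not imply Rényi differential privacy

We first show that no Rényi guarantee, and hence no pure guarantee, can depend on $\mu$ alone.

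**Proposition 1.** *Let $\mathcal X=\{0,1,2\}$ and $\phi(x)=x$. Give the three points prior weights $\alpha,\alpha,\beta$, with $\alpha>1$ and $\beta>0$. Then $\mu(\nu)^2\le8/\alpha$. For every $N$, if (4) is $(\lambda,\varepsilon)$-RDP, then*

$$\varepsilon\ge\log\frac{\alpha-1}{\beta}-\frac{\lambda}{\lambda-1}\,\alpha\log2.$$

*Proof.* The bound on $\mu$ follows from $C_\nu\ge\alpha/2$. Let $A$ be the event that the output exceeds $1$. It occurs exactly when the gamma mass at $2$ exceeds the mass $G_0\sim\mathrm{Gamma}(\alpha)$ at $0$. If all records equal $1$, Markov's inequality gives $Q(A)\le\beta/(\alpha-1)$. If one record is changed to $2$, then $P(A)\ge\mathbb P(T>G_0)=2^{-\alpha}$. Finally, $e^{(\lambda-1)D_\lambda(P\|Q)}\ge P(A)^\lambda Q(A)^{1-\lambda}$. ∎

The revealing event in this example is exponentially rare in $\alpha$ when $\beta$ is small. We therefore begin with approximate privacy.

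### 3.3 Approximate differential privacy

**Theorem 2.** *Let $u$ be any finite measure with $\mu=\mu(u)<\infty$. Let $0<\delta\le\mu/e$, and define*

$$\tau=\mu\sqrt{2\log(e\mu/\delta)}.$$

*If $\tau\le1/25$, then*

$$\tau-5\tau^2-8\mu\ \le\ \varepsilon_u(\delta)\ \le\ \tau+15\tau^2.\tag{7}$$

*In particular, taking $u=\nu$, Dirichlet mean sampling is $(\tau+15\tau^2,\delta)$-DP for every sample size.*

The proof is in Appendix B. As $\tau\to0$ and $\delta/\mu\to0$, both bounds are $(1+o(1))\tau$, uniformly in $\mathcal X$, $\phi$, $k$ and $u$. This is also the leading term for a Gaussian mechanism whose sensitivity is $\mu$ standard deviations.

**Example.** Let $\mathcal X=\{-1,1\}^p$, and give each cell prior weight $\alpha_0/2^p$. The $t$-way marginals are determined by the means of the $k=\sum_{j=1}^t\binom pj$ parities of degree at most $t$. For these features $C_\nu=\alpha_0I$, so $\mu^2\le4k/\alpha_0$. For fixed $t,\varepsilon,\delta$, a prior of mass $O(p^t)$ therefore protects all these marginals jointly. Protecting the whole draw requires mass of order $2^p$.

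**Dependence on the data.** With $u=\nu+\sum_{i<N}\mathbf e_{x_i}$, Theorem 2 gives the privacy of one record when the others are fixed, even if $\nu=0$. In the worst case, however, the other records reduce $\mu$ by at most a factor $\sqrt2$. To see this, let $f$ attain (6) for $\nu$, and center it so that $\int f\,d\nu=0$. Choose $z$ with $\alpha_0f(z)^2\le\int f^2d\nu$, and set all the other records equal to $z$. Then $\int(f-f(z))^2du\le2\int f^2d\nu$.

The upper bound has two ingredients. The first is an exact identity, which holds because each record carries an exponential weight.

**Lemma 4.** *Let $\xi$ be a weight for $S$. For vectors $a,a'$, put $S_*=S+Ta+T'a'$. Then, for every bounded measurable $f$,*

$$\mathbb Ef(S+Ta)=\mathbb E[(1-a'\cdot\xi)f(S_*)],\qquad\mathbb Ef(S+T'a')=\mathbb E[(1-a\cdot\xi)f(S_*)].$$

*Proof.* Every bounded Lipschitz function $F$ satisfies

$$F(0)=\mathbb E[F(T)-F'(T)].\tag{8}$$

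For bounded $C^1$ functions $f$ with bounded gradient, this gives $\mathbb Ef(S+Ta)=\mathbb E(f-a'\cdot\nabla f)(S_*)$. Condition on $T,T'$ and use the definition of a weight. Such functions determine finite signed measures, so the identity extends to all bounded measurable $f$. The second identity is symmetric. ∎

Apply the lemma with $a=b(x)$, $a'=b(x')$ and the score $\rho$ of $S$. By Lemma 3,

$$H_\varepsilon(M_{u+\mathbf e_x}\|M_{u+\mathbf e_{x'}})\le\mathbb E(w\cdot\rho-s)_+,\qquad w=e^\varepsilon a-a',\quad s=e^\varepsilon-1.\tag{9}$$

The second ingredient says that the score exists and has nearly Gaussian moments.

**Theorem 3.** *Let $G$ be a gamma process with base $u$. Suppose that $b:\mathcal X\to\mathbb R^m$ satisfies $\int bb^\top du=I$ and $|b|\le\mu$. If $q\ge2$ is even and $\mu\sqrt q\le1/25$, then $S=\int b\,dG$ has a score $\rho$, and*

$$\|w\cdot\rho\|_q\le(1+13\mu\sqrt q)\,g_q|w|\qquad\text{for all }w\in\mathbb R^m.$$

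The proof is in Appendix A. There is no condition on $m$ or on the atoms of $u$.

### 3.4 Rényi differential privacy

On a finite sample space, even very small prior weights suffice to control the rare events of Proposition 1.

**Theorem 4.** *For every $\eta>0$ there is $c(\eta)>0$ with the following property. Let $\mathcal X$ be finite, $\alpha_m>0$, $\mu=\mu(\nu)$ and $\lambda\ge2$. If*

$$\lambda\mu^2\log(2+\lambda/\alpha_m)\le c(\eta),\tag{10}$$

*then Dirichlet mean sampling is $\big(\lambda,(1+\eta)\lambda\mu^2/2\big)$-RDP for every sample size.*

The proof is in Appendix C. For a histogram with a symmetric prior, $\mu^2=2/\alpha_m$. Condition (10) then says that $\lambda/\alpha_m$ is small, and the conclusion recovers the leading term of (5).

For the marginals in the example, mass $O(\lambda k(1/\varepsilon+p))$ gives $(\lambda,\varepsilon)$-RDP, whereas (5) requires at least $\lambda2^p/\varepsilon$. Proposition 1 with $\lambda=2$ shows that the logarithmic dependence on $1/\alpha_m$ in (10) cannot be removed.

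## 4 Utility for private linear queries

The prior biases the output, so we want its mass to be small. Let $\alpha_0^*(\varepsilon,\delta)$ be the infimum of the masses of priors for which (4) is $(\varepsilon,\delta)$-DP at all sample sizes. Define $\kappa(\phi)=\inf_\pi\mu(\pi)^2$, where $\pi$ ranges over probability measures on $\mathcal X$.

**Lemma 5** ([KW60]). *Every compact set $K\subset\mathbb R^k$ that is not contained in an affine hyperplane carries a finitely supported probability measure whose mean $m$ and covariance $C$ satisfy $(z-m)^\top C^{-1}(z-m)\le k$ for all $z\in K$.*

Such a measure is a D-optimal design: it maximizes $\det C$.

**Theorem 5.** *For every feature map, $2k\le\kappa(\phi)\le4k$. As $\varepsilon\to0$ and $\delta/\varepsilon\to0$,*

$$\alpha_0^*(\varepsilon,\delta)=(2+o(1))\,\kappa(\phi)\,\frac{\log(\varepsilon/\delta)}{\varepsilon^2},$$

*uniformly in $\mathcal X$, $\phi$ and $k$.*

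*Proof.* If $C_\pi$ is invertible and $x,x'$ are independent with law $\pi$, then $\mathbb E|C_\pi^{-1/2}(\phi(x)-\phi(x'))|^2=2k$. This gives $\kappa\ge2k$. Lemma 5 and the triangle inequality give $\kappa\le4k$.

Fix $\eta\in(0,1)$. Put $L=\log(\varepsilon/\delta)$ and $\mu_\pm=(1\pm\eta)\varepsilon/\sqrt{2L}$. Then $\mu_\pm=o(\varepsilon)$ and $\log(e\mu_\pm/\delta)\sim L$. By Theorem 2, eventually every measure with $\mu(u)=\mu_-$ has $\varepsilon_u(\delta)<\varepsilon$, and every measure with $\mu(u)=\mu_+$ has $\varepsilon_u(\delta)>\varepsilon$.

Suppose that $\mu(\nu)>\mu_+$, possibly with $\mu(\nu)=\infty$. Take $\pi$ with $\mu(\pi)<\infty$. The function $t\mapsto1/\mu(\nu+t\pi)$ is continuous and tends to infinity, so some enlargement of $\nu$ has diameter $\mu_+$. By Lemma 3, $\nu$ also fails to give $(\varepsilon,\delta)$-DP.

Since $\mu(\alpha_0\pi)^2=\mu(\pi)^2/\alpha_0$, we obtain $\kappa/\mu_+^2\le\alpha_0^*\le\kappa/\mu_-^2$. Now let $\eta\to0$. ∎

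A multiple of a D-optimal design is thus asymptotically within a factor two of the lightest private prior.

The shape of the prior matters. Consider the first $k$ moments on $[-1,1]$. For the arcsine base measure, the orthonormal Chebyshev polynomials are bounded by $\sqrt2$, so $\mu^2\le8k/\alpha_0$. For the uniform base measure, evaluating the Legendre polynomials at $1$ and using Lemma 2 gives $\mu^2\ge(k+1)^2/\alpha_0$.

**Sample size.** Let $\varepsilon\le1$ and $\delta\le1/e$. Theorem 2, applied with $\min(\delta,\mu/e)$, shows that $\mu=\varepsilon/(25\sqrt{2\log(e/\delta)})$ suffices for $(\varepsilon,\delta)$-DP. So we can take $\alpha_0=O(k\log(1/\delta)/\varepsilon^2)$.

If $f\in\mathcal F$ takes values in $[0,1]$, then $\int f\,dY$ estimates $N^{-1}\sum_if(x_i)$ with bias at most $\alpha_0/(N+\alpha_0)$ and variance at most $1/(4(N+\alpha_0+1))$. Root mean squared error $\gamma$ is therefore reached with

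$$N=O\Big(\frac1{\gamma^2}+\frac{k\log(1/\delta)}{\varepsilon^2\gamma}\Big).$$

An analysis of the whole draw has the number of categories in place of $k$.

One can also remove the bias by post-processing. The estimator $\big((N+\alpha_0)\int f\,dY-\int f\,d\nu\big)/N$ is unbiased and has variance at most $(N+\alpha_0)/(4N^2)$. The second term in the sample size then becomes $\sqrt{k\log(1/\delta)}/(\varepsilon\gamma)$, the usual bound for the Gaussian mechanism on $k$ bounded queries.

## 5 Application to Bayesian reinforcement learning

When the prior has heavy atoms at the extreme values of a feature, a weight is available in closed form. Lemma 4 alone then gives a guarantee with small constants.

**Proposition 6.** *Let $\phi:\mathcal X\to[0,1]$ satisfy $\phi(z_0)=0$ and $\phi(z_1)=1$, and let $u\ge(\alpha+1)(\mathbf e_{z_0}+\mathbf e_{z_1})$. For $1<\lambda<\alpha+1$, put $\varepsilon_\alpha=\lambda\psi'(\alpha+1-\lambda)$. Then, for all $x,x'$,*

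$$D_\lambda(M_{u+\mathbf e_x}\|M_{u+\mathbf e_{x'}})\le\varepsilon_\alpha.$$

*The divergence between $M_{u+\mathbf e_x}$ and $M_u$, in either order, is at most $\varepsilon_\alpha/2$.*

*Proof.* Use the basis $b=(1-\phi,\phi)$. Then $S$ is the sum of $(G_0,G_1)$ and an independent vector, where $G_0,G_1$ are independent $\mathrm{Gamma}(\alpha+1)$ variables. Integration by parts shows that $\xi=(1-\alpha/G_0,\,1-\alpha/G_1)$ is a weight for $S$.

In Lemma 4, take each of $a,a'$ to be a value of $b$, or to be $0$ for an absent record. Both $1-a\cdot\xi$ and $1-a'\cdot\xi$ are positive with mean one. Post-processing gives

$$e^{(\lambda-1)D_\lambda}\le\mathbb E\big[(1-a'\cdot\xi)^\lambda(1-a\cdot\xi)^{1-\lambda}\big].$$

The right side is jointly convex in $(a,a')$, so it suffices to take each nonzero vector to be a coordinate vector. The corresponding factor is $\alpha/G_i$, which is the density of $\mathrm{Gamma}(\alpha)$ with respect to $\mathrm{Gamma}(\alpha+1)$.

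Hence $D_\lambda$ is bounded by a sum of at most two divergences between these gamma laws, and by one if a record is absent. Each of them equals $\lambda$ times a second divided difference of $\log\Gamma$, with nodes $(\alpha+1-\lambda,\alpha,\alpha+1)$ or $(\alpha,\alpha+1,\alpha+\lambda)$. Since $\psi'$ decreases, each is at most $\varepsilon_\alpha/2$. ∎

Consider an episodic Markov decision process with state set $\mathcal S$, horizon $H$, stage-dependent transitions and known rewards $r_h\in[0,1]$. Add two absorbing pseudo-states with rewards $0$ and $1$. An optimistic pseudo-state of this kind is used for exploration in [TBC+22]. Give each transition row an independent Dirichlet prior with weight $\alpha+1$ on each pseudo-state and arbitrary weights elsewhere. Sample the rows from their posteriors, and compute

$$Q_h(s,a)=r_h(s,a)+\int V_{h+1}\,dY_{h,s,a},\qquad V_h(s)=\max_aQ_h(s,a),\qquad V_{H+1}=0.$$

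Given the later stages, $V_{h+1}/(H-h)$ is a fixed feature satisfying Proposition 6 for each $h<H$. Replacing a trajectory changes one transition per stage. That change either replaces a record within a row, or removes a record from one row and adds a record to another.

By adaptive composition, the release of $Q_1,\dots,Q_H$ and the greedy policy is $(\lambda,(H-1)\varepsilon_\alpha)$-RDP. The prior needs mass $2(\alpha+1)$ per row. The same guarantee from [Pon21] needs mass $|\mathcal S|\alpha$ per row.

## 6 Conclusion

In the high-privacy regime, the approximate differential privacy of Dirichlet means is determined by the covariance of the released features under the prior. The required prior mass is proportional to the number of features. This gives privacy guarantees for exact posterior samples on very large or continuous sample spaces, where the whole draw is not private.

**Limitations.** The bounds in (7) match only when $\tau$ and $\delta/\mu$ are small, and the numerical constants are conservative. The features applied to a draw must be chosen before that draw is inspected. General M-estimators are not functions of finitely many fixed means, so they are not covered. Section 5 proves a privacy guarantee only, and makes no claim about regret.

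**Societal impact.** The underlying Dirichlet draw must remain secret, since it may reveal the records. A prior chosen for privacy also changes the inference, particularly for small subpopulations, and should be reported with the output.

## A Proof of Theorem 3

Rescaling the jumps of $G$ moves $S$ approximately in any prescribed direction. We correct the error using smaller jumps, and repeat. The cost of a correction triples at each step, while the error shrinks by a factor of nine. This produces a weight with the right moments up to a constant. A second argument makes the constant sharp.

### A.1 Moments of Poisson sums

**Lemma 6.** *Let $V$ be the sum of the points of a Poisson process on $\mathbb R^m$, minus its mean. Suppose that the intensity $\Pi$ satisfies $\int|y|\,d\Pi<\infty$ and*

$$\int|y|^j\,d\Pi\le(j-1)!\,vc^{j-2}\qquad(j\ge2),$$

*where $v,c>0$. Then $\|V\|_q\le g_q(\sqrt v+c\sqrt q)$ for every even $q$.*

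*Proof.* By the moment–cumulant formula, $\mathbb E\langle V,V\rangle^{q/2}$ is a sum over the partitions of $\{1,\dots,q\}$ without singletons. Each term integrates a product of inner products, with one variable $y_B$ for each block $B$. By Cauchy–Schwarz, the term is at most $\prod_B\int|y|^{|B|}d\Pi$.

Hence $\mathbb E|V|^q\le m_q$, where $m_n$ is the $n$th central moment of $c\cdot\mathrm{Gamma}(v/c^2)$. Indeed, this variable has cumulants $(j-1)!\,vc^{j-2}$ for $j\ge2$. Integration by parts gives

$$m_0=1,\qquad m_1=0,\qquad m_{n+1}=n(cm_n+vm_{n-1}).$$

The numbers $z_n=\mathbb E|Z|^n$ satisfy $z_{n+1}=nz_{n-1}$, and Cauchy–Schwarz gives $z_n\le\sqrt n\,z_{n-1}$. Put $\theta=\sqrt v+c\sqrt q$. Since $c\sqrt n\,\theta+v\le\theta^2$ for $n\le q$, induction yields $m_n\le z_n\theta^n$ for $n\le q$. ∎

### A.2 A first weight

**Lemma 7.** *Suppose that $\int bb^\top du=I$, $|b|\le\mu$ and $\mu\sqrt2\le1/10$. Then $S=\int b\,dG$ has a weight $\xi$ such that $\|w\cdot\xi\|_q\le4g_q|w|$ for all $w$ and all even $q\ge2$ with $\mu\sqrt q\le1/10$.*

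*Proof.* Put $c_n=2\cdot3^n$. This is both the length and the midpoint of $[3^n,3^{n+1}]$. By convexity,

$$t^{-1}e^{-t}=\int_1^\infty e^{-zt}\,dz\ge\sum_{n\ge0}c_ne^{-c_nt}.$$

We can therefore realize $G$ as a sum of independent batches $n=0,1,\dots$ and an independent remainder. Batch $n$ has locations $x_{nj}$ forming a Poisson process with intensity $u$. Its jump sizes are $T_{nj}/c_n$, with independent standard exponentials $T_{nj}$. Write $b_{nj}=b(x_{nj})$, and define

$$W_n=\sum_jT_{nj}b_{nj}b_{nj}^\top,\qquad A_n=\sum_j(T_{nj}-1)b_{nj}.$$

Then $\mathbb EW_n=I$ and $\mathbb EA_n=0$.

Fix a unit vector $r$. The $j$th absolute jump moments of $(W_n-I)r$ and $A_n\cdot r$ are at most $j!\,\mu^{2j-2}$ and $(j!/2)\mu^{j-2}$, respectively. Here we used $\int(b\cdot r)^2du=1$ and $\mathbb E|T-1|^j\le1+(j!-2)/e\le j!/2$.

Since $j\le2(3/2)^{j-2}$ for integers $j\ge2$, Lemma 6 applies with $(v,c)=(2\mu^2,3\mu^2/2)$ and $(v,c)=(1,3\mu/2)$. By (1), for $\mu\sqrt q\le1/10$,

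$$\|(I-W_n)r\|_q\le\mu\sqrt q+\frac3{2\sqrt2}\mu^2q\le\frac19,\qquad\|A_n\cdot r\|_q\le1.15\,g_q.\tag{11}$$

Set $r_0=w$ and $r_{n+1}=(I-W_n)r_n$. The vector $r_n$ depends only on earlier batches. Conditioning on those batches in (11) gives

$$\|r_n\|_q\le9^{-n}|w|,\qquad\|A_n\cdot r_n\|_q\le1.15\,g_q9^{-n}|w|.$$

Now let $f$ be bounded and $C^1$ with bounded gradient. The derivative of $f(S)$ in $T_{nj}$ is $c_n^{-1}b_{nj}\cdot\nabla f(S)$. Apply $\mathbb E[TF'(T)]=\mathbb E[(T-1)F(T)]$ to each $T_{nj}$, conditionally on all other variables. This yields

$$\mathbb E[\nabla f(S)\cdot W_nr_n]=c_n\,\mathbb E[(A_n\cdot r_n)f(S)].$$

Because $w=\sum_{n<M}W_nr_n+r_M$ and $\mathbb E|r_M|\to0$, we obtain

$$\mathbb E[w\cdot\nabla f(S)]=\mathbb E\Big[f(S)\sum_{n\ge0}c_nA_n\cdot r_n\Big].$$

The series is linear in $w$, so it defines $w\cdot\xi$ for a weight $\xi$. It converges in $L^q$, with norm at most $2.3\,g_q|w|\sum_n3^{-n}\le4g_q|w|$. ∎

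### A.3 The sharp constant

Under the hypotheses of Theorem 3, Lemma 7 shows that $\rho$ exists. Fix a unit vector $w$, and put $\tau=\mu\sqrt q\le1/25$ and $\eta=4\tau$. Split $G=G'+G''$ into independent gamma processes with bases $(1-\eta)u$ and $\eta u$. Write $S=S'+S''$ accordingly.

Apply Lemma 7 to the measure $\eta u$ and the features $b/\sqrt\eta$. This is allowed because $\mu\sqrt{q/\eta}=\sqrt\tau/2\le1/10$. After rescaling, we obtain a weight $\zeta$ for $S''$, with $(S'',\zeta)$ independent of $G'$, such that

$$\|r\cdot\zeta\|_j\le4g_j|r|/\sqrt\eta\qquad(j\le q\text{ even},\ r\in\mathbb R^m).\tag{12}$$

Let $h=w\cdot b$, and define

$$X=\frac{w\cdot(S'-\mathbb ES')}{1-\eta},\qquad r=w-\frac1{1-\eta}\int hb\,dG'.$$

Using (3), then (8), and then (3) again,

$$\begin{aligned}\mathbb E[Xf(S)]&=\int h(x)\,\mathbb E\big[f(S+Tb(x))-f(S)\big]\,u(dx)\\&=\int h(x)\,\mathbb E\big[b(x)\cdot\nabla f(S+Tb(x))\big]\,u(dx)\\&=\mathbb E[(w-r)\cdot\nabla f(S)].\end{aligned}$$

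Conditioning on $G'$ also gives $\mathbb E[r\cdot\nabla f(S)]=\mathbb E[(r\cdot\zeta)f(S)]$. Consequently,

$$w\cdot\rho=\mathbb E[X+r\cdot\zeta\mid S].\tag{13}$$

Lemma 6 applies to both $X$ and $r/\mu$, with $v=1/(1-\eta)$ and $c=\mu/(1-\eta)$. Thus

$$\|X\|_q\le g_q\theta,\qquad\|r\|_q\le\mu g_q\theta,\qquad\theta=\frac1{\sqrt{1-4\tau}}+\frac\tau{1-4\tau}\le1+3.5\tau.$$

The last inequality holds at $\tau=0$ and $\tau=1/25$, and between them by convexity.

Let $\zeta'$ be an independent copy of $\zeta$, and put $B=8|r|/\sqrt\eta$. Since $\zeta'$ has mean zero, Jensen's inequality, symmetry and (12) give

$$\begin{aligned}\mathbb E[(X+r\cdot\zeta)^q\mid G']&\le\mathbb E[(X+r\cdot(\zeta-\zeta'))^q\mid G']\\&\le\sum_{i=0}^{q/2}\binom q{2i}(2i-1)!!\,X^{q-2i}B^{2i}\le(X^2+qB^2)^{q/2}.\end{aligned}$$

The final step uses $\binom q{2i}(2i-1)!!\le\binom{q/2}iq^i$. By (13) and the triangle inequality in $L^{q/2}$,

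$$\|w\cdot\rho\|_q^2\le\|X\|_q^2+q\|B\|_q^2\le g_q^2\theta^2(1+16\tau).$$

Finally, $(1+3.5\tau)(1+8\tau)\le1+13\tau$ for $\tau\le1/25$. ∎

## B Proof of Theorem 2

Take $b$ as in Lemma 2, and let $S=\int b\,dG$, where $G$ has base $u$. Put $L=\log(\mu/\delta)\ge1$, so that $\tau=\mu\sqrt{2L+2}\ge2\mu$.

**Upper bound.** Let $q\ge2$ be even with $\tau_q:=\mu\sqrt q\le1/25$. Choose $\varepsilon$ so that

$$1-e^{-\varepsilon}=\tau_q(1+13\tau_q).$$

Then $\varepsilon\le\tau_q+15\tau_q^2$ and $e^\varepsilon(1+13\tau_q)\le2$.

In (9) we have $w=(a-a')+sa$, so Lemma 2 gives $|w|\le e^\varepsilon\mu$. Also $s=e^\varepsilon\tau_q(1+13\tau_q)$. Theorem 3 therefore yields $\|w\cdot\rho\|_q\le sg_q/\sqrt q$. Using $(y-s)_+\le|y|^q/(2qs^{q-1})$ and (1),

$$\delta_u(\varepsilon)\le\frac s{2q}\sqrt2\,e^{-q/2}=\frac{e^\varepsilon(1+13\tau_q)}{\sqrt{2q}}\,\mu e^{-q/2}.$$

We have proved that

$$\delta_u(\tau_q+15\tau_q^2)\le\mu e^{-q/2}.\tag{14}$$

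Take $q=2\lceil L\rceil$. Then $\tau_q\le\tau$ and $\mu e^{-q/2}\le\delta$, which proves the upper bound.

**Lower bound.** Suppose that $\delta_u(\varepsilon)\le\delta$. We may assume that $\varepsilon\le\tau$. Then $s=e^\varepsilon-1\le(1+0.51\tau)\varepsilon\le1.03\tau$.

Choose $x,x'$ with $\Delta:=|b(x)-b(x')|\ge(1-0.05\tau)\mu$, and let $h=b\cdot(b(x)-b(x'))/\Delta$. Then

$$\int h^2du=1,\qquad|h|\le\mu,\qquad h(x)-h(x')=\Delta.$$

Define $\omega=e^\varepsilon h(x)-h(x')=\Delta+sh(x)$ and $t=1+s/\omega$. The preceding estimates give

$$\omega\ge(1-1.1\tau)\mu,\qquad t\mu\le\mu+(1+2\tau)\varepsilon\le1.6\tau.\tag{15}$$

Let $U=\int h\,dG+Th(x)+T'h(x')$ and $\Lambda(z)=\log\mathbb Ee^{zU}$. By (2), for $0\le z\le t$,

$$\Lambda''(z)=\int\frac{h^2}{(1-zh)^2}\,d(u+\mathbf e_x+\mathbf e_{x'})\le\frac{1+2\mu^2}{(1-1.6\tau)^2}\le(1+2\tau)^2\le2.\tag{16}$$

Use the test $f(y)=\min(1,e^{t(y-y_0)})$ on the projections $\int h\,dG+Th(x)$ and $\int h\,dG+T'h(x')$. By Lemma 3 and (8),

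$$\delta_u(\varepsilon)\ge\mathbb E[\omega f'(U)-sf(U)].$$

Let $\tilde{\mathbb P}$ have density $e^{tU-\Lambda(t)}$ with respect to $\mathbb P$. Since $\omega t-s=\omega$, the right side equals

$$e^{\Lambda(t)-ty_0}\Big(\omega\,\tilde{\mathbb P}(U<y_0)-s\,\tilde{\mathbb E}\big[e^{-t(U-y_0)};\,U\ge y_0\big]\Big).\tag{17}$$

The last expectation integrates to $1/t$ over $y_0\in\mathbb R$. It is therefore at most $1/(4t)$ for some $y_0\in[\Lambda'(t)+2,\Lambda'(t)+6]$. For this $y_0$, Chebyshev's inequality and (16) give $\tilde{\mathbb P}(U<y_0)\ge1/2$. As $s/t\le\omega$, the parenthesis in (17) is at least $\omega/4\ge\mu/5$. Moreover,

$$\Lambda(t)-ty_0\ge-\int_0^tz\Lambda''(z)\,dz-6t\ge-\tfrac12(1+2\tau)^2t^2-6t.$$

Combining these estimates with $\delta_u(\varepsilon)\le\mu e^{-L}$ gives

$$L+1\le1+\log5+\tfrac12(1+2\tau)^2t^2+6t\le\tfrac12\big((1+2\tau)t+6\big)^2.$$

Thus $\tau\le(1+2\tau)t\mu+6\mu$. By (15), $\tau\le\varepsilon+5\tau^2+8\mu$. ∎

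## C Proof of Theorem 4

By Lemma 3 we may take $u=\nu$. Consider any sequence of instances, with records $x\ne x'$, along which the left side of (10) tends to zero. Then $\mu\to0$ and $\lambda\mu^2\to0$.

Take $b$ as in Lemma 2. Let $P$ and $P'$ be the laws of $S+Tb(x)$ and $S+T'b(x')$. They are mutually absolutely continuous because $\alpha_m>0$. It suffices to prove that

$$\limsup\frac{D_\lambda(P\|P')}{\lambda\mu^2}\le\frac12.\tag{18}$$

We estimate $\delta_u$ in three ranges and apply Lemma 1.

**Moderate losses.** Fix $\varepsilon_0\in(0,1/25]$, and put $\beta=1+15\varepsilon_0$. Inequality (14) also holds for $q=0$ once $\mu$ is small. Indeed, when $\varepsilon=0$, the bound in (9) is $\frac12\mathbb E|w\cdot\rho|\le\mu$. For $0\le\varepsilon\le\varepsilon_0$, use the largest even $q\ge0$ with $\beta\mu\sqrt q\le\varepsilon$. This gives

$$\delta_u(\varepsilon)\le\mu\exp\Big(1-\frac{\varepsilon^2}{2\beta^2\mu^2}\Big).\tag{19}$$

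**Small losses.** Put $\bar S=S-\mathbb ES$, and let $v$ be a unit vector. Truncating a linear test function in the definition of the score gives $\mathbb E[(v\cdot\rho)(v\cdot\bar S)]=1$. Also $\mathbb E(v\cdot\bar S)^2=1$. Hence, by Theorem 3,

$$\|v\cdot(\rho-\bar S)\|_2^2=\|v\cdot\rho\|_2^2-1=O(\mu).$$

The $j$th cumulant of $v\cdot\bar S$ is at most $(j-1)!\,\mu^{j-2}$ in absolute value. So along any sequence of unit vectors, $v\cdot\rho$ converges in law to $Z$ and is bounded in $L^2$. Since $|w|\le e^\varepsilon\mu$ and $s\ge\varepsilon$ in (9), it follows that

$$\limsup\frac{\delta_u(\mu z)}\mu\le\mathbb E(Z-z)_+\qquad\text{for each fixed }z\ge0.\tag{20}$$

**Large losses.** Let $Q$ be the law of $S+Tb(x)+T'b(x')$. Put $A=dP/dQ$ and $B=dQ/dP'$. By Lemma 4, $A$ is a conditional expectation of $1-b(x')\cdot\rho$. Theorem 3, with an even $q\in[4\lambda,4\lambda+2]$, shows that eventually $\|A\|_{L^{4\lambda}(Q)}\le2$.

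Write $\alpha_x=\nu(\{x\})$. Raising the shape of $G_x\sim\mathrm{Gamma}(\alpha_x)$ by one multiplies its density by $G_x/\alpha_x$. So under $P'$, $B$ is a conditional expectation of $G_x/\alpha_x$. The moments $\mathbb E(G_x/\alpha_x)^n=\prod_{i=0}^{n-1}(1+i/\alpha_x)$ give $\|B\|_{L^{4\lambda-1}(P')}\le1+4\lambda/\alpha_m$. By Cauchy–Schwarz,

$$\mathbb E_{P'}(AB)^{2\lambda}=\mathbb E_Q[A^{2\lambda}B^{2\lambda-1}]\le\big(\mathbb E_QA^{4\lambda}\big)^{1/2}\big(\mathbb E_{P'}B^{4\lambda-1}\big)^{1/2}\le K^{2\lambda},$$

where $K=2+8\lambda/\alpha_m$. This holds for every pair of distinct records, so

$$\delta_u(\varepsilon)\le K^{2\lambda}e^{-(2\lambda-1)\varepsilon}.$$

For $\varepsilon\ge\varepsilon_0$, take the geometric mean of this bound and $\delta_u(\varepsilon)\le\delta_u(\varepsilon_0)$, with exponents $2/3$ and $1/3$. Since $\lambda\ge2$,

$$\int_{\varepsilon_0}^\infty e^{(\lambda-1)\varepsilon}\delta_u(\varepsilon)\,d\varepsilon\le K^{4\lambda/3}\delta_u(\varepsilon_0)^{1/3}=o(\mu^2).\tag{21}$$

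The last step uses (19) and $\lambda\log K=o(\mu^{-2})$.

**Combining the ranges.** By Lemma 1 and (21), $e^{(\lambda-1)D_\lambda}\le1+\lambda(\lambda-1)\mu^2J$, where

$$J=\int_0^{\varepsilon_0/\mu}\big(e^{(\lambda-1)\mu z}+e^{-\lambda\mu z}\big)\frac{\delta_u(\mu z)}\mu\,dz+o(1).$$

After passing to a subsequence, assume that $\lambda\mu\to t\in[0,\infty]$.

Suppose first that $t<\infty$. By (19), the integrands have an integrable majorant. The reverse Fatou lemma and (20) give

$$\limsup J\le\int_0^\infty2\cosh(tz)\,\mathbb E(Z-z)_+\,dz=\frac{e^{t^2/2}-1}{t^2},$$

where the value at $t=0$ is $1/2$. If $t=0$, then (18) follows from $\log(1+y)\le y$. If $t>0$, then $\lambda(\lambda-1)\mu^2\to t^2$ and $(\lambda-1)D_\lambda\le t^2/2+o(1)$, which again gives (18).

Suppose finally that $t=\infty$. Then $\lambda\to\infty$, and (19) gives $J=O(e^{\beta^2\lambda^2\mu^2/2})$. The left side of (18) is therefore at most $\beta^2/2$. Letting $\varepsilon_0\to0$ completes the proof. ∎
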